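# A Short Proof That Every Source Candidate Cluster Contains an Infection Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Ji and Tay locate several infection sources from partial timestamps by first extracting source candidate clusters with a greedy procedure. For a tree, they prove that each cluster can be found by a truncated breadth-first search and contains a source, and they characterize when there are as many clusters as sources. We give a short, self-contained proof of all parts of this result. Defining observability by walks instead of paths replaces their six-part lemma and auxiliary proposition with one concatenation of three walks. The proof does not use uniqueness of paths, so with this definition the result holds on every connected graph.

## I. Introduction

When a rumor, a virus or a disease spreads through a network, its arrival time is usually recorded at only some of the nodes. If the number of sources is unknown, it is useful to begin by finding disjoint regions that are each certain to hold a source. This paper gives a simple explanation of why the order of the recorded times suffices to find such regions.

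### A. Related Works

Source estimation from a snapshot of the infected nodes was studied in [1] for one source and in [2] for several. The papers [3], [4] use the infection times of a subset of nodes. A recent survey is [5].

Tang, Ji and Tay [6] treat partial timestamps with unknown diffusion parameters. Their single source estimator for trees comes from a generalized least squares computation, and their extensions to general graphs are heuristic. Their main structural result is [6, Proposition 4], the guarantee for their Multiple Sources Reduction (MSR) algorithm on trees. It is the theorem reproved here, and we know of no earlier proof other than theirs.

For a single source in a tree, O'Connor *et al.* [7, Lemma 2.1 and Theorem 2.2] show that the source lies in a component of unobserved nodes adjacent to the earliest observer. This corresponds to the first round of MSR.

### B. Our Contributions

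We prove all four parts of [6, Proposition 4] without invoking any earlier result. The original proof compares the unique tree paths that start at different nodes, and must track where these paths overlap. We allow a route to retrace its steps. On a tree this leaves every cluster unchanged, but routes can now be joined without regard to overlap. One lemma, whose proof has no cases, then gives a description of the clusters from which the theorem can be read off.

The clusters and the algorithm are due to [6]. For trees, so is the statement of our lemma, which appears there as Lemma 2(vi), at the end of a chain of other claims. The idea of reaching a contradiction with an earlier round of MSR is also from [6]. We contribute the direct proof of the lemma, the deduction of the whole theorem from it alone, and the resulting extension to graphs with cycles.

Section II gives the model. Section III contains the proof, a comparison with the original, and remarks on general graphs. Section IV concludes.

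*Notations:* $|X|$ is the size of a set $X$, and $\subset$ allows equality. A walk is a finite sequence of nodes in which consecutive nodes are adjacent, and it may consist of one node. A path is a walk without repeated nodes. In a tree, $[u,v]$ is the path from $u$ to $v$.

## II. Problem Formulation

Let $G=(V,E)$ be a finite connected undirected graph. An infection starts from an unknown set $S\subset V$ of sources, possibly at different times, and crosses edges with positive delays. We observe the infection time $t_v$ of each node $v$ in a non-empty set $\mathcal V\subset V$ of infected nodes. We use only two properties of this model:

- The observed timestamps are distinct.
- Each observed node is infected from some source along a path on which the infection times increase.

Both hold with probability one under the assumption of [6, Section IV-A] that the delays are independent, positive and continuous.

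## III. Multiple Sources Estimation

In this section, we define the clusters, recall the MSR algorithm, and prove its guarantee. The entire proof is in Section III-A.

### A. The Reduction Step

**Definition 1.** A walk is *monotone* if the timestamps of the observed nodes on it, listed in the order of the visits, are non-decreasing. The *observation cluster* $\mathcal V_u$ of $u\in V$ is the set of observed nodes that can be reached from $u$ by a monotone walk.

Erasing closed subwalks turns a walk into a path with the same ends, and leaves a subsequence of its timestamps. Hence every node of $\mathcal V_u$ is reached from $u$ by a monotone path. In a tree, therefore, an observed node $v$ lies in $\mathcal V_u$ exactly when the observed timestamps strictly increase along $[u,v]$. This is [6, Definition 1].

The set $\mathcal V_u$ is non-empty, since it contains any observed node nearest to $u$. Let $\nu_u$ be its earliest node. Every observed node on a monotone walk from $u$ belongs to $\mathcal V_u$, and so is no earlier than $\nu_u$. If $u$ is observed, then $\nu_u=u$.

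**Definition 2.** The *source candidate cluster* of $u\in V$ is $A_u=\{w\in V:\mathcal V_w=\mathcal V_u\}$. A covering of $\mathcal V$ is *admissible* if all its members are observation clusters.

For $v\in\mathcal V$, let $B(v,\mathcal V)$ be the set of nodes joined to $v$ by a path whose only observed node is $v$. This is the set found by a breadth-first search (BFS) from $v$ that never enters another observed node.

**Lemma 1.** *For any $u,w\in V$, if $\nu_u\in\mathcal V_w$, then $\mathcal V_u\subset\mathcal V_w$.*

*Proof:* Let $v\in\mathcal V_u$, and choose monotone walks
$$
w\xrightarrow{\;P\;}\nu_u\xleftarrow{\;Q\;}u\xrightarrow{\;R\;}v .
$$
The walks $P$ and $Q$ end at $\nu_u$, so their timestamps are at most $t_{\nu_u}$. The walks $Q$ and $R$ start at $u$, so their timestamps are at least $t_{\nu_u}$. Therefore $P$, followed by $Q$ in reverse, followed by $R$, is a monotone walk from $w$ to $v$. ∎

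**Algorithm 1** (MSR, [6, Algorithm 2]). Set $\mathcal U=\mathcal V$. In rounds $i=1,2,\ldots$, as long as $\mathcal U\neq\emptyset$:

1. Let $\xi_i$ be the earliest node of $\mathcal U$.
2. Output $\mathcal V_{\xi_i}$ and $B(\xi_i,\mathcal V)$.
3. Replace $\mathcal U$ by $\mathcal U\setminus\mathcal V_{\xi_i}$.

Round $i$ removes $\xi_i$, so the algorithm stops. Let $l$ be the number of rounds. When $G$ is a tree, the following theorem is [6, Proposition 4].

**Theorem 1.** *The output of MSR has the following properties.*

(i) *$A_{\xi_i}=B(\xi_i,\mathcal V)$ for $i=1,\ldots,l$.*

(ii) *The sets $\mathcal V_{\xi_1},\ldots,\mathcal V_{\xi_l}$ form an admissible covering of $\mathcal V$.*

(iii) *Every $A_{\xi_i}$ contains a source, and $l\le|S|$. When $l=|S|$, every $A_{\xi_i}$ contains exactly one source.*

(iv) *$l=|S|$ if and only if $\nu_s\notin\mathcal V_{s'}$ for all distinct $s,s'\in S$.*

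*Proof:* We first show that for every $u\in V$ and every $i$,
$$
\xi_i\in\mathcal V_u\quad\Longrightarrow\quad\nu_u=\xi_i. \tag{1}
$$
Otherwise $\nu_u$ is earlier than $\xi_i$, so it was removed in a round $j<i$, and $\nu_u\in\mathcal V_{\xi_j}$. Lemma 1 gives $\xi_i\in\mathcal V_u\subset\mathcal V_{\xi_j}$. Then $\xi_i$ is not in $\mathcal U$ after round $j$, a contradiction.

(i) We prove that
$$
A_{\xi_i}=\{u\in V:\xi_i\in\mathcal V_u\}=B(\xi_i,\mathcal V). \tag{2}
$$
Both outer sets lie in the middle one by definition. Conversely, let $\xi_i\in\mathcal V_u$. By (1), $\mathcal V_u$ and $\mathcal V_{\xi_i}$ have the same earliest node. By Lemma 1, each contains the other, so $u\in A_{\xi_i}$. Moreover, an observed node on a monotone path from $u$ to $\xi_i$ is no earlier than $\nu_u=\xi_i$ and no later than $\xi_i$. It must be $\xi_i$, so $u\in B(\xi_i,\mathcal V)$.

(ii) The algorithm stops only when every observed node lies in some $\mathcal V_{\xi_i}$.

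(iii) Let $s_i$ be a source from which $\xi_i$ is infected. The infection path is monotone, so $\xi_i\in\mathcal V_{s_i}$, and $s_i\in A_{\xi_i}$ by (2). The sets $A_{\xi_i}$ are pairwise disjoint, because $\nu_u=\xi_i$ for all $u\in A_{\xi_i}$. Both counting statements follow.

(iv) The sources $s_1,\ldots,s_l$ are distinct, and $\nu_{s_i}=\xi_i$. If $l=|S|$, they are all the sources, and (1) shows that $\xi_i\in\mathcal V_{s_j}$ only when $i=j$. If $l<|S|$, take a source $s\notin\{s_1,\ldots,s_l\}$. By (ii), $\nu_s\in\mathcal V_{\xi_i}=\mathcal V_{s_i}$ for some $i$. ∎

### B. Discussion

The proof in [6] first establishes four facts by separate arguments about the positions of observed nodes on tree paths:

- the identity $\mathcal V_u=\mathcal V_{\nu_u}$, in its Lemma 2(ii);
- the connectedness of $A_u$, in its Lemma 2(iii), whose proof is reused for the last item below;
- the transitivity of observability, in its Lemma 2(v);
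- a sufficient condition for $A_v=B(v,\mathcal V)$, in its Proposition 3.

It then assigns sources to clusters round by round.

None of these four arguments is needed above. The joined walk in Lemma 1 may traverse an edge several times, so we never have to determine where its three pieces meet. Equation (2) then says that a node belongs to the $i$-th cluster exactly when it has a monotone walk to $\xi_i$. The source that infected $\xi_i$ has such a walk, so no induction over the rounds is required.

### C. The Reduction Step for General Graphs

On a graph with cycles, [6, Algorithm 4] computes the $i$-th observation cluster inside a BFS tree rooted at $\xi_i$. As noted in [6, Section IV-B], this heuristic can return clusters without a source. Theorem 1 shows that the guarantee survives if Definition 1 is used instead.

For example, take a cycle $v_1v_2v_3v_4v_5$ of observed nodes, and attach an unobserved source $s$ to $v_1$. Let $s$ start at time $0$. Give the edge $v_1v_5$ delay $5$ and every other edge delay $1$, so that $t_{v_k}=k$. The BFS tree rooted at $v_1$ reaches $v_4$ through $v_5$. The heuristic therefore runs a second round and returns the cluster $\{v_4\}$, which contains no source. With Definition 1, we have $\mathcal V_{v_1}=\mathcal V$, and the only source candidate cluster returned is $\{s,v_1\}$.

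Using Definition 1 does not require enumerating walks. For observed nodes $v$ and $w$, draw an arc from $v$ to $w$ if $t_v<t_w$ and some path between them has no observed interior node. Then $\mathcal V_v$ is the set of nodes reachable from $v$ in this acyclic digraph. By (1), no arc enters a node $\xi_i$. By Theorem 1(ii), an arc enters every other observed node. Thus MSR selects exactly the nodes of in-degree zero, which form the classical point basis of an acyclic digraph [8].

Equivalently, an observed node is selected exactly when it is earlier than all its observed neighbors, and is the earliest observed node adjacent to each component of $G-\mathcal V$ that it touches. Its source candidate cluster consists of itself and those components. All the sets $A_{\xi_i}$ can therefore be found in time $O(|V|+|E|)$.

## IV. Conclusion

We have derived the full MSR guarantee of Tang, Ji and Tay from one concatenation of monotone walks. The argument uses only the order of the timestamps and applies to every connected graph. It concerns the reduction step alone. Whether the clusters of Definition 1 also improve the accuracy of the later estimation steps of [6] on graphs with cycles remains to be tested.
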